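\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\F}{\mathcal F}
\newcommand{\R}{\mathbb R}
\newcommand{\LL}{\mathcal L}

\begin{document}
\title{\bf A Barbalat-Type Theorem and a Sharp LaSalle-Type Theorem for Stochastic Evolution Delay Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider stochastic evolution delay equations in a compact Gelfand triple $V\subset H\subset V^*$. The leading operator is fully local monotone and coercive of order $p$. On bounded subsets of $H$, uniformly in time, the remaining drift is of lower order and the squared norm of the diffusion grows at most like $\|x\|_V^q$, with $q<p$. For solutions confined to a ball of $H$, we bound the probability of visiting an arbitrary closed set by a weighted occupation time of its neighbourhood. This yields a LaSalle-type theorem for Lyapunov functions that are radially unbounded in $H$ only: solutions approach a set almost surely if the dissipation is at least $\exp(-o(\|x\|_V^{p-q}))$ on bounded subsets of $H$ away from that set. Neither the orbits nor the set need be precompact. Counterexamples show that this rate is sharp for all $p\ge2$ and $0\le q<p$, and that the theorem fails for $p=q=2$.
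\end{abstract}

\section{Introduction}

Parabolic models with noise and memory lead to equations of the form
\begin{equation}\label{eq}
dx(t)=[A(t,x(t))+f(t,x(t),x(t-\tau))]dt+g(t,x(t),x(t-\tau))dB(t)
\end{equation}
in a Gelfand triple $V\subset H\subset V^*$. We write $\|\cdot\|$ and $|\cdot|$ for the norms of $V$ and $H$. A Lyapunov function for \eqref{eq} typically shows that $|x(t)|$ is bounded and that $\int_0^\infty w(x(t))dt<\infty$ for some dissipation $w\ge0$. A LaSalle-type theorem should then say that $x(t)$ approaches the zeros of $w$. The difficulty is already visible for the heat equation on $(0,\pi)$,
\begin{equation}\label{heat}
dx(t)=\bigl[\Delta x(t)-\tfrac12x(t)\bigr]dt+\chi(|x(t)|)\,e_{n(t)}\,dB(t),
\end{equation}
where $\chi$ is a cut-off and $e_n$ is the $n$th Dirichlet eigenfunction. If $n(t)$ tends to infinity slowly, the solution makes infinitely many excursions of a fixed size into higher and higher modes. Its orbit is bounded but not precompact.

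In finite dimensions, Mao \cite{m99,m02} extended the theorem of LaSalle \cite{l68} to stochastic equations with and without delay. Later developments include the stochastic Barbalat lemmas of Wu, Xia and Xie \cite{wxx} and of Li and Liu \cite{ll}, and the invariance principles of Zhou, Lin, Mao and Wu \cite{zlmw}. The usual argument in this area needs some uniform continuity in time, so that each excursion adds a definite amount to $\int w(x(t))dt$. Excursions into high modes are too short for this.

For infinite dimensions, Lyapunov criteria for the stability of an equilibrium can be found in Chow \cite{chow} and Caraballo and Shaikhet \cite{cs}. Well-posedness without delay is now known for fully local monotone coefficients (R\"ockner, Shang and Zhang \cite{rsz}), and also with superlinear noise (Hong, Li and Liu \cite{hll}, who prove extinction results as well). The work closest to ours is that of Bao, Mao and Yuan \cite{bmy}. Their Theorem 4.1 concerns a strongly monotone $A$, coefficients $f,g$ that are locally Lipschitz in $H$, and a continuous $w$ vanishing only at the origin. It asserts that $w(x(t))\to0$ and $|x(t)|\to0$ almost surely. It requires, however, a Lyapunov function that is continuous on $H$ and tends to infinity with the norm of $V$. No such function exists when $\dim H=\infty$; see Remark \ref{rem}. F\"oldes and Stacy \cite{fs} discuss a similar obstruction in the theory of stochastic persistence.

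We remove this hypothesis and determine what has to replace it. We allow a fully local monotone $A$ that is coercive of order $p$, a lower order $f$, and $\|g\|_2^2\le M(1+\|x\|^q)$ with $q<p$ on bounded subsets of $H$, all bounds being uniform in time. Given the Lyapunov inequality of \cite{bmy}, radial unboundedness in $H$, and a lower semicontinuous $w\ge0$, we prove the following.
\begin{itemize}
\item The solution approaches $\{w=0\}$ in probability. If $w$ is uniformly continuous on bounded subsets of $H$, then $w(x(t))\to0$ almost surely.
\item The solution approaches a set $D\subset H$ almost surely if $w(x)\ge\exp(-o(\|x\|^{p-q}))$ on bounded subsets of $H$ at positive distance from $D$.
\item For $p\ge2$, $A(x)=\|x\|^{p-2}\Delta x$ on $(0,\pi)$ and $w(x)=\sum\mu_n\langle x,e_n\rangle^2$ with $0<\mu_n\le1$, the hypotheses force $|x(t)|\to0$ almost surely \emph{if and only if} $\log(1/\mu_n)=o(n^{p-q})$.
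\end{itemize}
In particular, \cite[Theorem 4.1]{bmy} becomes false if its condition involving the norm of $V$ is simply deleted. We do not know of an earlier LaSalle-type theorem for \eqref{eq} that covers arbitrary limit sets and orbits that are not precompact.

The positive results rest on an inequality which involves no Lyapunov function (Theorem \ref{hit}). The idea is that a visit to a rough state is short, but is exponentially less likely than a near miss. Together, the near misses supply the occupation time that a single visit does not.

Section 2 fixes the framework. Section 3 proves the inequality and deduces a Barbalat-type theorem. Section 4 contains the LaSalle-type theorem, its sharpness and two examples.

\section{Preliminaries}

Let $V$ be a separable reflexive Banach space, densely and compactly embedded in a separable Hilbert space $H\equiv H^*\subset V^*$. The norm of $V^*$ is $\|\cdot\|_*$ and the duality is $\langle\cdot,\cdot\rangle$. We put $\|z\|=\infty$ for $z\in H\setminus V$. Distances $d(z,D)$ and topological notions refer to $H$. The sets
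\[
V_N=\{v\in V:\|v\|^p\le N\}
\]
are compact in $H$, and their union is dense. The indicator of an event is written $I\{\cdot\}$.

Let $B$ be a $Q$-Wiener process in a separable Hilbert space, defined on a space $(\Omega,\F,\{\F_t\},P)$ satisfying the usual conditions, and let $\|G\|_2^2=\operatorname{trace}(GQG^*)$. We study \eqref{eq} with $\tau>0$ and a bounded $\F_0$-measurable initial datum $\psi$ with values in $C([-\tau,0];V)$. All coefficients are Borel measurable.

\begin{assumption}\label{asA}
There are constants $p>1$, $\alpha,\lambda,L>0$ and $m\ge0$ such that, with $\rho(x)=L(1+\|x\|^p)(1+|x|^m)$, the map $A:\R_+\times V\to V^*$ satisfies, for all $t\ge0$ and $x,y,z\in V$:
\begin{enumerate}
\item[(A.1)] $\theta\mapsto\langle A(t,x+\theta y),z\rangle$ is continuous;
\item[(A.2)] $2\langle A(t,x)-A(t,y),x-y\rangle\le(\rho(x)+\rho(y))|x-y|^2$;
\item[(A.3)] $2\langle A(t,x),x\rangle\le\lambda(1+|x|^2)-\alpha\|x\|^p$;
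\item[(A.4)] $\|A(t,x)\|_*^{p/(p-1)}\le\rho(x)$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{asB}
There are $q\ge0$ and $r$ with $\max\{1,q\}\le r<p$ such that for each $R>0$ there is $M_R$ with
\[
\|f(t,x,y)\|_*\le M_R(1+\|x\|^{r-1}),\qquad \|g(t,x,y)\|_2^2\le M_R(1+\|x\|^q)
\]
for all $t\ge0$ and $x,y\in V$ with $|x|\vee|y|\le R$.
\end{assumption}

\begin{remark}
Assumption \ref{asA} is the drift hypothesis of \cite{rsz}, made uniform in time. Assumptions 2.1--2.3 of \cite{bmy}, with constants independent of time as in the proof of Theorem 4.1 there, imply ours with $q=0$ and $r=1$. Ours also cover pointwise nonlinearities that do not map $H$ into $H$. For instance, on $V=H_0^1(0,\pi)$ and $H=L^2(0,\pi)$, the coefficients $A(x)=\Delta x-x^3$, $f=x(a+by)$ and $g=cxy$ satisfy them with $p=2$ and $q=r=1$, because $L^1\subset V^*$ and $\|x\|_{L^\infty}^2\le2|x|\,\|x\|$. Growth in the $V$-norm of the delayed variable is not covered.
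\end{remark}

\begin{definition}
A \emph{solution} of \eqref{eq} is a continuous adapted $H$-valued process $x$ on $[-\tau,\zeta)$, where $\zeta>0$ is a stopping time, such that almost surely:
\begin{enumerate}
\item[(a)] $x=\psi$ on $[-\tau,0]$ and $x\in L^p_{\rm loc}([0,\zeta);V)$;
\item[(b)] the integral form of \eqref{eq} holds in $V^*$ on $[0,\zeta)$;
\item[(c)] $\limsup_{t\uparrow\zeta}|x(t)|=\infty$ if $\zeta<\infty$.
\end{enumerate}
It is \emph{global} if $\zeta=\infty$ a.s. We put $\zeta_R=\inf\{t\in[0,\zeta):|x(t)|\ge R\}$, with $\inf\emptyset=\infty$. Here $R\ge1$ is always taken larger than the bound of $|\psi|$.
\end{definition}

Our theorems apply to every solution, and uniqueness is not used. Under the assumptions of \cite{bmy}, a solution is constructed by truncation in the proof of \cite[Theorem 3.1]{bmy}. This covers the particular equations of Section 4.

We use the It\^o formula for $|x(t)|^2$ from \cite[Theorem 4.2.5]{lr}, localized in the usual way. By the \emph{drift} of a real It\^o process we mean the density of its finite variation part. A continuous function $U\in C^{1,2}(\R_+\times H;\R_+)$ is called \emph{admissible} if the It\^o formula applies to it. That is, $U_x(t,x)\in V$ for $x\in V$, and for every solution
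\[
U(t,x(t))-U(0,\psi(0))-\int_0^t\LL U(s,x(s),x(s-\tau))ds
\]
is a continuous local martingale up to each $\zeta_R$, where
\[
\LL U(t,x,y)=U_t+\langle A(t,x)+f(t,x,y),U_x\rangle+\tfrac12\operatorname{trace}\bigl(U_{xx}\,g(t,x,y)Qg^*(t,x,y)\bigr).
\]

Replacing $A$ by $A-\lambda x$ and $f$ by $f+\lambda x$ changes neither the equation nor $\LL U$. It preserves both assumptions, with the same $p,q,r$. In the proofs of Theorems \ref{hit}, \ref{barb} and \ref{lasalle} we may therefore assume that
\begin{equation}\label{diss}
2\langle A(t,x),x\rangle\le\lambda(1-|x|^2)-\alpha\|x\|^p.
\end{equation}

The following result is the noise-free case of \cite[Theorem 2.6]{rsz}; see also \cite{l11}.

\begin{theorem}
Under Assumption \ref{asA}, for $s\ge0$ and $z\in H$ the problem $u'=A(t,u)$, $u(s)=z$, has a unique solution in $C([s,\infty);H)\cap L^p_{\rm loc}([s,\infty);V)$.
\end{theorem}

We denote this solution by $S(t,s)z$. By \eqref{diss}, $S(t,s)$ maps each ball $\{|z|\le R\}$ with $R\ge1$ into itself.

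\section{Barbalat-Type Theorem}

Throughout this section Assumption \ref{asA} holds, $q$ and $r$ are as in Assumption \ref{asB}, and
\[
\beta=1-q/p\in(0,1].
\]
Fix $R\ge1$ and $M>0$. Call a continuous adapted $H$-valued process $x(t)$, $t\ge0$, \emph{confined} if its paths lie in $L^p_{\rm loc}(\R_+;V)$ and
\begin{equation}\label{conf}
\begin{gathered}
dx=[A(t,x)+F(t)]dt+G(t)dB,\qquad |x(t)|\le R,\\
\|F\|_*\le M(1+\|x\|^{r-1}),\qquad\|G\|_2^2\le M(1+\|x\|^q),
\end{gathered}
\end{equation}
with progressively measurable $F$ and $G$. These may depend on the past in any way. All constants below may depend on $R,M,q,r$, the embedding and the constants of Assumption \ref{asA}.

\begin{theorem}\label{hit}
For every $\epsilon>0$ there are $\kappa,C>0$ with the following property. Let $\Gamma\subset H$ be closed and put
\begin{equation}\label{ell}
\ell(z)=I\{d(z,\Gamma)<\epsilon\}\exp(-\kappa\|z\|^{p-q}).
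\end{equation}
Then for every confined process and every $s\ge0$,
\begin{equation}\label{main}
P\bigl(x(t)\in\Gamma\text{ for some }t\in[s+1,s+2]\bigm|\F_s\bigr)\le C\,E\Bigl[\int_s^{s+4}\ell(x(t))dt\Bigm|\F_s\Bigr].
\end{equation}
\end{theorem}

We start with an energy estimate. By \eqref{diss}, (A.4), \eqref{conf} and Young's inequality, there is $C_0\ge1$ such that for every $v\in V$ the drift of $|x-v|^2$ satisfies
\begin{equation}\label{energy}
2\langle A(t,x)+F,x-v\rangle+\|G\|_2^2\le C_0(1+\|v\|^p)-\tfrac\alpha2\|x\|^p.
\end{equation}
Taking $v=0$ gives a constant $C_1$ such that, for every bounded stopping time $\sigma$,
\begin{equation}\label{mean}
E\Bigl[\int_\sigma^{\sigma+1}(1+\|x(t)\|^p)dt\Bigm|\F_\sigma\Bigr]\le C_1.
\end{equation}

Both estimates apply to $S(\cdot,s)z$ with $|z|\le R$, for which $F=G=0$. By (A.2), \eqref{mean} and Gronwall's inequality, $S(t,s)$ is Lipschitz on $\{|z|\le R\}$ with constant $e^{C(1+t-s)}$. By \eqref{energy},
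\[
|S(s+h,s)z-z|\le2|z-v|+\bigl(C_0(1+\|v\|^p)h\bigr)^{1/2}\qquad(v\in V),
\]
so the left side tends to zero with $h$, uniformly in $s$. Together with the flow property, these facts show that $S(t,s)z$ is jointly continuous on $\{t\ge s\ge0,\ |z|\le R\}$.

We need three lemmas. The first says that a process close to $V_N$ stays near its position for a time of order $1/N$.

\begin{lemma}\label{stay}
Let $C_2=128C_0/\alpha$, $\delta\in(0,1)$ and $N\ge1$. If $x$ is confined and $\sigma$ is a bounded stopping time, then on $\{d(x(\sigma),V_N)<2\delta\}$
\[
E\Bigl[\int_\sigma^{\sigma+1}I\{|x(t)-x(\sigma)|<6\delta,\ x(t)\in V_{C_2N}\}dt\Bigm|\F_\sigma\Bigr]\ge\frac{\delta^2}{8C_0N}.
\]
\end{lemma}

\begin{proof}
Partitioning the event by means of a countable dense subset of $V_N$, we may assume that $|x(\sigma)-v|<2\delta$ for a fixed $v\in V_N$. Put $h=\delta^2/(2C_0N)<1$. By \eqref{energy},
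\[
Z(t)=|x(\sigma+t)-v|^2+\frac\alpha2\int_\sigma^{\sigma+t}\|x(s)\|^pds+2C_0N(h-t),\qquad0\le t\le h,
\]
is a nonnegative supermartingale with $Z(0)\le5\delta^2$. Thus $\sup Z<16\delta^2$ with conditional probability at least $11/16$. In that case $|x(t)-x(\sigma)|<6\delta$ on $[\sigma,\sigma+h]$. Moreover, the part of this interval on which $\|x\|^p>C_2N$ has length at most $32\delta^2/(\alpha C_2N)=h/2$. The conditional expectation is therefore at least $h/4$.
\end{proof}

The second is a smoothing property of the deterministic flow, on the same time scale.

\begin{lemma}\label{smooth}
For $\delta\in(0,1)$ there is $a\ge1$ such that
\[
d(S(t,s)z,V_N)<\delta/2\qquad\text{whenever }|z|\le R,\ N\ge a,\ t-s\ge a/N.
\]
\end{lemma}

\begin{proof}
Put $c=\delta^2/(4C_0)$ and choose $a\ge1$ with $c\log(a/c)>C_1$. Let $u=S(\cdot,s)z$ and suppose that $d(u(t),V_N)\ge\delta/2$. Take $\theta\in[c/N,a/N]$. If $u(t-\theta)\notin V_N$, then $\|u(t-\theta)\|^p>N\ge c/\theta$. If $u(t-\theta)\in V_N$, then \eqref{energy} with $v=u(t-\theta)$ gives
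\[
\delta^2/4\le|u(t)-u(t-\theta)|^2\le C_0\theta\,(1+\|u(t-\theta)\|^p).
\]
In both cases $1+\|u(t-\theta)\|^p\ge c/\theta$. Integrating in $\theta$ and using \eqref{mean} and $a/N\le1$, we obtain $c\log(a/c)\le C_1$, a contradiction.
\end{proof}

The third is an exponential bound of the kind familiar from small time large deviations (see, e.g., \cite{xz}). The weight in its proof is a variant of the standard exponential weight for locally monotone equations \cite{lr}.

\begin{lemma}\label{shadow}
For $\delta\in(0,1)$ there are $c,C>0$ such that, for every confined $x$, every bounded stopping time $\sigma$ and $0<h\le1$,
\[
P\Bigl(\sup_{\sigma\le t\le\sigma+h}|x(t)-S(t,\sigma)x(\sigma)|\ge\delta\Bigm|\F_\sigma\Bigr)\le C\exp(-ch^{-\beta}).
\]
\end{lemma}

\begin{proof}
For $t\ge\sigma$ put $u(t)=S(t,\sigma)x(\sigma)$ and $\Lambda=1+\|x\|^p+\|u\|^p$. By (A.2) and \eqref{conf}, the drift of $|x-u|^2$ is at most $C_3\Lambda|x-u|^2+C\Lambda^{r/p}$, where $C_3=2L(1+R^m)$. By \eqref{diss}, the drift of $|x|^2+|u|^2$ is at most $-\alpha\Lambda+C\Lambda^{r/p}$. Both processes are bounded, and their quadratic variations have densities at most $C\Lambda^{q/p}$. Let
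\[
Y=|x-u|^2\exp\bigl(k(|x|^2+|u|^2)\bigr),\qquad k=(C_3+1)/\alpha .
\]
Then $Y(\sigma)=0$ and $Y\ge|x-u|^2$. Since $q\le r$, It\^o's formula shows that the drift of $Y$ is at most $C\Lambda^{r/p}-\Lambda Y$, and that its quadratic variation has density at most $C\Lambda^{1-\beta}$. Hence, for $\theta\ge1$, the drift of $e^{\theta Y}$ is at most
\[
\theta e^{\theta Y}\bigl[C\Lambda^{r/p}-\Lambda Y+C\theta\Lambda^{1-\beta}\bigr].
\]
Where $Y\ge\delta^2/4$, Young's inequality and $r<p$ bound the bracket by $C_4\theta^{1/\beta}$, with $C_4$ depending on $\delta$. Where $Y<\delta^2/4$, the bracket is at most $C\theta\Lambda$. So the drift of the positive process
\[
\exp\bigl(\theta Y(t)-C_4\theta^{1+1/\beta}(t-\sigma)\bigr)
\]
never exceeds $C\theta^2e^{\theta\delta^2/4}\Lambda$. Stop this process at $\sigma+h$ or when $Y$ reaches $\delta^2$, whichever comes first. Using \eqref{mean} for $x$ and $u$, we get
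\[
P\Bigl(\sup_{[\sigma,\sigma+h]}Y\ge\delta^2\Bigm|\F_\sigma\Bigr)\exp\bigl(\theta\delta^2-C_4\theta^{1+1/\beta}h\bigr)\le1+C\theta^2e^{\theta\delta^2/4}.
\]
Choose $\theta=(\delta^2/(4C_4h))^\beta$. If $\theta\ge1$, the probability is at most $C\theta^2e^{-\theta\delta^2/2}\le C'e^{-\theta\delta^2/4}$, as required. If $\theta<1$, the last bound holds once $C'\ge e$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{hit}]
We may assume that $\epsilon<1$. Put $\delta=\epsilon/7$, take $a$ from Lemma \ref{smooth}, and denote by $J$ the conditional expectation in \eqref{main}. The constant $\kappa$ is chosen at the end.

\emph{Step 1: decomposition of $\Gamma$.} For $N\ge2a$ and a bounded stopping time $\sigma$, put $h=a/N\le1/2$ and
\[
\Omega_N(\sigma)=\Bigl\{\sup_{\sigma\le t\le\sigma+2h}|x(t)-S(t,\sigma)x(\sigma)|\ge\delta/4\Bigr\}.
\]
By Lemma \ref{shadow} there are $c_5,C_5>0$, independent of $\kappa$ and $\Gamma$, such that
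\begin{equation}\label{bad}
P(\Omega_N(\sigma)\mid\F_\sigma)\le C_5e^{-c_5N^\beta}.
\end{equation}
Fix $N_0\ge2a$ for which the right side is at most $1/2$. From now on $N$ runs through $N_0,2N_0,4N_0,\dots$. Define the closed sets
\begin{align*}
\Gamma_N&=\{z\in\Gamma:\ d(z,V_{2N})\le\delta\le d(z,V_N)\},\\
W_N&=\{z\in H:\ d(z,\Gamma)\le\delta,\ d(z,V_N)\le7\delta/4\}.
\end{align*}
Since $V$ is dense in $H$,
\begin{equation}\label{cover}
\Gamma\subset W_{N_0}\cup\bigcup_N\Gamma_N.
\end{equation}
Points at distance less than $6\delta$ from $W_N$ are at distance less than $\epsilon$ from $\Gamma$. Applying Lemma \ref{stay} at the first visit to $W_N$ in $[s,s+3]$, we therefore obtain
\begin{equation}\label{crude}
P(x\text{ visits }W_N\text{ during }[s,s+3]\mid\F_s)\le8C_0\delta^{-2}Ne^{\kappa(C_2N)^\beta}J.
\end{equation}

\emph{Step 2: near misses.} Fix $N$ with $\Gamma_N\ne\emptyset$. The function
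\[
\Phi(t,z)=\min_{t\le t'\le t+h}d(S(t',t)z,\Gamma_N)
\]
is continuous for $t\ge0$ and $|z|\le R$. Hence
\[
\sigma=\inf\{t\ge s:\Phi(t,x(t))\le\delta/2\}\wedge(s+3)
\]
is a stopping time. Suppose that $\sigma\le s+2$ and that $\Omega_N(\sigma)$ does not occur. Then $d(x(t'),\Gamma_N)\le3\delta/4$ for some $t'\in[\sigma,\sigma+h]$, and so $x(t')\in W_{2N}$. By \eqref{bad} and the choice of $N_0$,
\begin{equation}\label{near}
P(\sigma\le s+2\mid\F_s)\le2P(x\text{ visits }W_{2N}\text{ during }[s,s+3]\mid\F_s).
\end{equation}

\emph{Step 3: visits.} Suppose that $x(t)\in\Gamma_N$ for some $t\in[s+1,s+2]$. Then $\Phi(t,x(t))=0$, so $\sigma\le t$. We claim that $\Omega_N(\sigma+ih)$ occurs for some integer $i$ with $0\le i\le2/h$.

If $t\le\sigma+h$, then $\sigma>s$, and by continuity $\Phi(\sigma,x(\sigma))=\delta/2$. Thus $S(t,\sigma)x(\sigma)$ is at distance at least $\delta/2$ from $\Gamma_N$, hence from $x(t)$. The claim holds with $i=0$.

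If $t>\sigma+h$, choose $i\ge0$ with $h<t-\sigma-ih\le2h$. By Lemma \ref{smooth}, the point $S(t,\sigma+ih)x(\sigma+ih)$ is within $\delta/2$ of $V_N$, whereas $d(x(t),V_N)\ge\delta$. The claim follows again.

There are at most $3N$ values of $i$, and $\{\sigma\le s+2\}\in\F_{\sigma+ih}$ for each of them. So \eqref{bad} gives
\begin{equation}\label{gain}
P(x\text{ visits }\Gamma_N\text{ during }[s+1,s+2]\mid\F_s)\le3NC_5e^{-c_5N^\beta}P(\sigma\le s+2\mid\F_s).
\end{equation}

\emph{Step 4: summation.} By \eqref{cover}--\eqref{gain}, the left side of \eqref{main} is at most
\[
8C_0\delta^{-2}\Bigl[N_0e^{\kappa(C_2N_0)^\beta}+12C_5\sum_NN^2\exp\bigl(\kappa(2C_2N)^\beta-c_5N^\beta\bigr)\Bigr]J.
\]
The series converges for $\kappa=\frac12c_5(2C_2)^{-\beta}$. None of the constants depends on $\Gamma$, $s$ or $x$.
\end{proof}

We return to \eqref{eq}. Under Assumption \ref{asB}, for any solution $x$ the process
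\begin{equation}\label{ext}
x^R(t)=S(t,t\wedge\zeta_R)\,x(t\wedge\zeta_R)
\end{equation}
is confined with $M=M_R$. Indeed, $F$ and $G$ are given by $f$ and $g$ before $\zeta_R$ and vanish afterwards. On $\{\zeta_R=\infty\}$ we have $x^R=x$.

\begin{theorem}\label{barb}
Let Assumptions \ref{asA} and \ref{asB} hold, and let $x$ be a solution of \eqref{eq}.
\begin{enumerate}
\item[\rm(i)] For all $R$ and $\epsilon>0$ there is $\kappa>0$ such that the following holds for each closed $\Gamma\subset H$, with $\ell$ as in \eqref{ell}. Almost surely on $\{\zeta_R=\infty,\ \int_0^\infty\ell(x(t))dt<\infty\}$, we have $x(t)\notin\Gamma$ for all large $t$.
\item[\rm(ii)] Let $w:H\to\R_+$ be uniformly continuous on bounded sets. Almost surely on the event that $|x|$ is bounded and $\int_0^\infty w(x(t))dt<\infty$, we have $w(x(t))\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Take $\kappa$ from Theorem \ref{hit}. For $k\in\mathbb N$ let $\sigma_k=\inf\{t:\int_0^t\ell(x^R(s))ds\ge k\}$. Since $\ell\le1$, \eqref{main} gives
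\[
\sum_{j=0}^\infty P\bigl(j<\sigma_k,\ x^R\text{ visits }\Gamma\text{ during }[j+1,j+2]\bigr)\le4C\,E\int_0^{\sigma_k+4}\ell(x^R(t))dt\le4C(k+4).
\]
By the Borel--Cantelli lemma, $x^R$ eventually avoids $\Gamma$ a.s.\ on $\{\sigma_k=\infty\}$. Now take the union over $k$.

(ii) For $\eta>0$ let $\Gamma=\{z:|z|\le R,\ w(z)\ge2\eta\}$. By uniform continuity, $w\ge\eta$ on some $\epsilon$-neighbourhood of $\Gamma$, and then $\ell\le w/\eta$. Apply (i) for all large integers $R$ and all rational $\eta$.
\end{proof}

\section{LaSalle-Type Theorem}

We now combine Theorem \ref{barb} with a Lyapunov function. Part (i) below follows the supermartingale argument of \cite{m02,bmy}. The new assertions are (ii)--(iv).

\begin{theorem}\label{lasalle}
Let Assumptions \ref{asA} and \ref{asB} hold. Suppose there are an admissible $U$, a function $\gamma\in L^1(\R_+;\R_+)$, a lower semicontinuous $w_1:H\to[0,\infty]$ and a function $w_2\in C(H;\R_+)$ such that $w:=w_1-w_2\ge0$,
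\begin{equation}\label{lyap}
\LL U(t,x,y)\le\gamma(t)-w_1(x)+w_2(y),\qquad(t,x,y)\in\R_+\times V\times V,
\end{equation}
and
\begin{equation}\label{radial}
\lim_{|x|\to\infty}\inf_{t\ge0}U(t,x)=\infty.
\end{equation}
Put $\ker w=\{z\in H:w(z)=0\}$. Then every solution of \eqref{eq} has the following properties.
\begin{enumerate}
\item[\rm(i)] It is global, and $\sup_t|x(t)|$, $\sup_tU(t,x(t))$ and $\int_0^\infty w(x(t))dt$ are finite a.s.
\item[\rm(ii)] Almost surely, the limit points of $x(t)$ in $H$ as $t\to\infty$ form a nonempty subset of $\ker w$. Moreover, $d(x(t),\ker w)\to0$ in probability.
\item[\rm(iii)] If $w$ is finite and uniformly continuous on bounded subsets of $H$, then $w(x(t))\to0$ a.s.
\item[\rm(iv)] Let $D\subset H$ be nonempty, and suppose that for all $R,\epsilon,\kappa>0$
\begin{equation}\label{thr}
\inf\bigl\{w(z)\exp(\kappa\|z\|^{p-q}):\ z\in V,\ |z|\le R,\ d(z,D)\ge\epsilon\bigr\}>0.
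\end{equation}
Then $d(x(t),D)\to0$ a.s.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The variable $\xi=U(0,\psi(0))+\int_{-\tau}^0w_2(\psi(s))ds+\int_0^\infty\gamma(s)ds$ is finite and $\F_0$-measurable. By It\^o's formula and \eqref{lyap}, for $t<\zeta$,
\begin{equation}\label{super}
U(t,x(t))+\int_{t-\tau}^tw_2(x(s))ds+\int_0^tw(x(s))ds\le\xi+\mathcal M(t),
\end{equation}
where $\mathcal M(\cdot\wedge\zeta_R)$ is a continuous local martingale starting from zero. Since $\xi+\mathcal M\ge0$, the maximal inequality gives, for large $R$,
\[
P(\zeta_R<\infty\mid\F_0)\le\xi\Big/\inf_{t\ge0,\,|z|\ge R}U(t,z).
\]
By \eqref{radial}, $P(\zeta_R<\infty)\to0$. So $x$ is global and a.s.\ bounded. The nonnegative local martingale $\xi+\mathcal M$ converges a.s.\ (argue on each event $\{\xi\le k\}$), and \eqref{super} gives the other two bounds.

(ii) By \eqref{mean} and Fatou's lemma, $\liminf_j\int_j^{j+1}\|x^R(t)\|^pdt<\infty$ a.s. Hence $\liminf_{t\to\infty}\|x(t)\|<\infty$ a.s., and limit points exist by compactness of the embedding. By lower semicontinuity, the set $\{w>0\}$ is covered by countably many open balls such that $w$ has a positive lower bound on each concentric ball of twice the radius. By (i) and Theorem \ref{barb}(i), a.s.\ each of the smaller balls is eventually avoided. So all limit points lie in $\ker w$.

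Next fix $R$ and $\epsilon\in(0,1)$. Put $\delta=\epsilon/7$ and let $N\ge a$, with $a$ from Lemma \ref{smooth}. Lemmas \ref{smooth} and \ref{shadow}, applied on $[t-a/N,t]$, give
\[
P\bigl(d(x^R(t),V_N)\ge\delta\bigr)\le Ce^{-cN^\beta},\qquad t\ge1,
\]
with $c,C$ independent of $t$ and $N$. The set $O=\{z\in V_{C_2N}:d(z,\ker w)\ge\delta\}$ is compact, so $\inf_Ow>0$. By (i), $x$ spends a finite time in $O$ a.s. Lemma \ref{stay} shows that
\begin{multline*}
\frac{\delta^2}{8C_0N}P\bigl(\zeta_R>t,\ d(x(t),\ker w)\ge\epsilon,\ d(x(t),V_N)<\delta\bigr)\\
\le E\Bigl[I\{\zeta_R>t\}\int_t^{t+1}I\{x^R(s)\in O\}ds\Bigr].
\end{multline*}
The right side tends to zero as $t\to\infty$, by bounded convergence. Therefore
\[
\limsup_{t\to\infty}P\bigl(d(x(t),\ker w)\ge\epsilon\bigr)\le P(\zeta_R<\infty)+Ce^{-cN^\beta}.
\]
Let $N\to\infty$ and then $R\to\infty$.

(iii) This follows from (i) and Theorem \ref{barb}(ii).

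(iv) Fix $R$ and $\epsilon$, take $\kappa$ from Theorem \ref{barb}(i), and let $\Gamma=\{z:d(z,D)\ge2\epsilon\}$. By \eqref{thr} there is a constant $C$ with $\ell\le Cw$ on $\{|z|\le R\}$. So, a.s.\ on $\{\zeta_R=\infty\}$, we have $\int_0^\infty\ell(x(t))dt<\infty$, and hence $d(x(t),D)<2\epsilon$ for all large $t$. Let $R\to\infty$ and $\epsilon\to0$ along sequences.
\end{proof}

\begin{remark}\label{rem}
In addition to \eqref{lyap} and \eqref{radial}, Theorem 4.1 of \cite{bmy} assumes that $\inf_tU(t,x)\to\infty$ as $\|x\|\to\infty$. If $\dim H=\infty$, the compact embedding provides $v_n\in V$ with $\|v_n\|\to\infty$ and $|v_n|\to0$. Then $U(0,v_n)\to U(0,0)$, so this assumption cannot hold. If $\dim H<\infty$, a continuous $w$ vanishing only at $0$ satisfies the hypotheses of (iii) and of (iv) with $D=\{0\}$. We thus recover all the conclusions of that theorem.
\end{remark}

\begin{remark}
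Condition \eqref{thr} holds if $w\ge\phi(d(\cdot,D))$ for an increasing $\phi$ that is positive on $(0,\infty)$. It also admits dissipations whose infimum on every sphere of $H$ about the origin is zero. For example, $w(z)=\|z\|_*^k$ with $k>0$ satisfies it for $D=\{0\}$, because $\|z\|_*\ge|z|^2/\|z\|$.
\end{remark}

In the rest of the paper $B$ is a real Brownian motion, $H=L^2(0,\pi)$ and $V=H_0^1(0,\pi)$. With $e_n=\sqrt{2/\pi}\sin(n\,\cdot)$ and $z_n=\langle z,e_n\rangle$ we have $\|z\|^2=\sum n^2z_n^2$. Put
\[
\chi(s)=\min\{1,(2-s)_+\},\qquad U_0(z)=(|z|^2-4)_+^3.
\]
For a bounded nonnegative sequence $(\mu_n)$, the function $U_0(z)+\sum\mu_nz_n^2$ satisfies \eqref{radial} and is admissible. For $U_0$ this follows from the It\^o formula for $|x|^2$. For the series, apply the scalar formula to the partial sums and use dominated convergence; the corresponding diagonal operators are uniformly bounded and converge strongly on both $V$ and $H$. In each equation below, $g$ contains the factor $\chi(|x|)$ and $\langle A+f,x\rangle\le0$. Hence $\LL U_0\le0$.

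We also record when a quadratic form meets the threshold. Let $\nu>0$, $0<\mu_n\le1$ and $\log(1/\mu_n)=o(n^\nu)$. Then
\begin{equation}\label{quad}
\inf\Bigl\{e^{\kappa\|z\|^\nu}\sum_n\mu_nz_n^2:\ z\in V,\ |z|\ge\epsilon\Bigr\}>0\qquad\text{for all }\epsilon,\kappa>0.
\end{equation}
Indeed, let $j=\lceil2\|z\|/\epsilon\rceil\le3\|z\|/\epsilon$. Then $\sum_{n>j}z_n^2\le\epsilon^2/4$, so $\sum\mu_nz_n^2\ge\frac34\epsilon^2\min_{n\le j}\mu_n$. It remains to use the bound $\mu_n\ge c\exp(-\kappa(\epsilon n/3)^\nu)$, which holds for some $c>0$ and all $n$.

In the first example the noise need not decay, and the attracting set is infinite dimensional.

\begin{example}
Let $D$ be the space of functions symmetric about $\pi/2$, that is, the closed span of the $e_n$ with $n$ odd. Consider
\begin{equation}\label{ex1}
dx(t)=\bigl[\Delta x(t)-|x(t-\tau)|^2x(t)\bigr]dt+\chi(|x(t)|)\bigl[x(t-\tau)+\phi(t)+e_{n(t)}\bigr]dB(t).
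\end{equation}
Here $\phi:\R_+\to D$ is bounded and measurable, and $n(t)$ is measurable with positive even values and satisfies $n(t)^2/\log t\to\infty$. Our assumptions hold with $p=2$ and $q=0$.

Let $T_j$ be the Lebesgue measure of $\{t:n(t)=j\}$, and put $\mu_j=j^{-2}(1+T_j)^{-1}$. The growth of $n(t)$ gives $\log(1/\mu_j)=o(j^2)$. With $W(z)=\sum_{j\text{ even}}\mu_jz_j^2$ and $U=U_0+W$,
\[
\LL U(t,x,y)\le-2W(x)+W(y+e_{n(t)})\le3\mu_{n(t)}-2W(x)+\tfrac32W(y).
\]
Moreover $\int_0^\infty\mu_{n(t)}dt\le\sum j^{-2}<\infty$. Applying \eqref{quad} to the projection of $z$ onto $D^\perp$ verifies \eqref{thr} for $w=W/2$. By Theorem \ref{lasalle}, $d(x(t),D)\to0$ a.s.: the solution of \eqref{ex1} becomes symmetric.
\end{example}

We next show that \eqref{thr} gives the exact rate. For $p\ge2$ the operator $A(z)=\|z\|^{p-2}\Delta z$ satisfies
\[
\langle A(z)-A(z'),z-z'\rangle\le-2^{2-p}\|z-z'\|^p,\qquad\|A(z)\|_*=\|z\|^{p-1}.
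\]
It therefore meets Assumption \ref{asA}, and also Assumption 2.1 of \cite{bmy}. The construction below uses the mechanism behind the logarithmic threshold for fading noise in finite dimensions \cite{cw,acr}. Here the frequency of the noise grows, instead of its intensity decaying.

\begin{theorem}\label{sharp}
Let $p\ge2$, $0\le q<p$, $A(z)=\|z\|^{p-2}\Delta z$ and $w(z)=\sum\mu_nz_n^2$, where $0<\mu_n\le1$. The following are equivalent.
\begin{enumerate}
\item[\rm(a)] $\log(1/\mu_n)=o(n^{p-q})$.
\item[\rm(b)] Whenever $f,g$ satisfy Assumption \ref{asB} with this $q$, and the hypotheses of Theorem \ref{lasalle} hold with $w_1-w_2=w$, every solution satisfies $|x(t)|\to0$ a.s.
\end{enumerate}
If {\rm(a)} fails, there is such an equation, without delay, with a solution satisfying $\limsup_{t\to\infty}|x(t)|>0$ a.s. For $q=0$ its coefficients $f,g$ are globally Lipschitz in $H$, uniformly in $t$.
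\end{theorem}

\begin{proof}
Put $\nu=p-q$. By \eqref{quad} and Theorem \ref{lasalle}(iv), (a) implies (b).

Suppose that (a) fails. Then there are $\eta>0$ and $n_1<n_2<\cdots$ with $\mu_{n_k}\le\exp(-2\eta n_k^\nu)$. Let $t_1=0$ and $t_{k+1}=t_k+k^2\exp(\eta n_k^\nu)$, and set $n(t)=n_k$ on $[t_k,t_{k+1})$. With $\Pi_n$ the projection onto the span of $e_1,\dots,e_n$, define
\[
f(z)=-\tfrac12z,\qquad g(t,z)=\chi(|z|)\bigl(1+\|\Pi_{n(t)}z\|\bigr)^{q/2}e_{n(t)}.
\]
These coefficients satisfy Assumption \ref{asB}. They are Lipschitz in $H$ on bounded time intervals, and uniformly in time if $q=0$. For $U=U_0+w$ we have
\[
\LL U\le\gamma(t)-w,\qquad\gamma(t)=\mu_{n(t)}(1+2n(t))^q.
\]
Since $k\le n_k$,
\[
\int_0^\infty\gamma(t)dt\le\sum_kn_k^2(1+2n_k)^q\exp(-\eta n_k^\nu)<\infty.
\]
So the hypotheses of Theorem \ref{lasalle} hold with $w_1=w$ and $w_2=0$.

Let $x$ be the solution with $\psi=0$, and choose $b\in(0,1]$ with $(4+2/\nu)(2b)^\nu\le\eta$. Fix $k$ such that $n:=n_k\ge1/b$, and put
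\[
\sigma=\inf\{t\ge t_k:|x(t)|\ge b\}\wedge t_{k+1}.
\]
On $[0,t_{k+1}]$ the coordinates $x_j$ with $j>n$ solve homogeneous linear equations without noise, so they vanish. For $t_k\le t<\sigma$ we therefore have $n|x_n|\le\|x\|\le nb$ and
\[
dx_n=-\bigl(n^2\|x\|^{p-2}+\tfrac12\bigr)x_n\,dt+(1+\|x\|)^{q/2}dB.
\]
The modulus of this drift, divided by $(1+\|x\|)^q$, is at most $1+n(1+\|x\|)^{\nu-1}$. Whatever the sign of $\nu-1$, this is at most $\vartheta(|x_n|)$, where
\[
\vartheta(s)=1+n(1+nb)^{\nu-1}+n(1+ns)^{\nu-1}.
\]
By the choice of $b$ and $k$,
\[
2\int_0^b\vartheta(s)ds\le(4+2/\nu)(1+nb)^\nu\le\eta n^\nu.
\]
Let $\varphi$ be the even $C^2$ function with $\varphi(0)=\varphi'(0)=0$ and $\varphi''=2+2\vartheta\varphi'$ on $\R_+$. On $[0,b]$ we have $0\le\varphi'(s)\le2s\exp(\eta n^\nu)$, and so $0\le\varphi\le\exp(\eta n^\nu)$. On $[t_k,\sigma)$ the drift of $\varphi(x_n)$ is at least
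\[
(1+\|x\|)^q\bigl[\tfrac12\varphi''(x_n)-\vartheta(|x_n|)\,|\varphi'(x_n)|\bigr]\ge1.
\]
Hence $E(\sigma-t_k)\le\exp(\eta n^\nu)$, and $P(\sigma=t_{k+1})\le k^{-2}$. By the Borel--Cantelli lemma, $\limsup_{t\to\infty}|x(t)|\ge b$ a.s.
\end{proof}

\begin{remark}
For $p=2$, $q=0$ and $\mu_n=e^{-n^2}$, the construction gives an equation of the form \eqref{heat}. It satisfies every hypothesis of \cite[Theorem 4.1]{bmy} except the one discussed in Remark \ref{rem}. By Theorem \ref{lasalle}, its solution tends to zero in probability and $w(x(t))\to0$ a.s. Nevertheless, almost no path converges in $H$.
\end{remark}

The last example shows that the restriction $q<p$ cannot be dropped, even for $w(z)=|z|^2$.

\begin{example}
Let $t_1=0$, $t_{k+1}=t_k+8^k$, and $n=n(t)=4^k$ on $[t_k,t_{k+1})$. Consider
\[
dx=\Delta x\,dt+\chi(|x|)(1+n^2x_n^2)^{1/2}e_n\,dB.
\]
Here $\|g\|_2^2\le1+\|x\|^2$, so $p=q=2$, and the equation is coercive. For $U(z)=U_0(z)+\sum j^{-2}z_j^2$,
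\[
\LL U\le-2|x|^2+n^{-2}+x_n^2\le n(t)^{-2}-|x|^2,\qquad\int_0^\infty n(t)^{-2}dt=1.
\]
Thus \eqref{lyap} and \eqref{radial} hold with $w(z)=|z|^2$.

Let $\sigma=\inf\{t\ge t_k:|x(t)|\ge1\}\wedge t_{k+1}$. On $[t_k,\sigma)$, It\^o's formula shows that $(1+n^2x_n^2)^{3/2}$ has drift $\frac32n^2(1+n^2x_n^2)^{1/2}\ge\frac32n^2$. Consequently
\[
E(\sigma-t_k)\le\frac{2(1+n^2)^{3/2}}{3n^2}\le2n,\qquad P(\sigma=t_{k+1})\le2^{1-k}.
\]
Hence $\limsup_{t\to\infty}|x(t)|\ge1$ a.s., and the conclusions of both (iii) and (iv) of Theorem \ref{lasalle} fail.
\end{example}

\end{document}
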